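# Exactly Matching a Distortion-Noise Profile in Gaussian Joint Source-Channel Coding: Staircases Require the Energy of Separate Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a Gaussian channel whose noise level is unknown to the transmitter. Under layered digital transmission, the fidelity (inverse minimum mean-square error) is a staircase function of the channel quality. We ask whether another code can asymptotically produce the same curve, neither lower nor higher, with less energy. For every bandwidth expansion factor, finite or infinite, and every profile whose digital energy is finite, we prove that digital transmission is optimal if and only if the profile has no *ramp*, that is, no interval on which its slope is bounded away from zero. In particular, with unlimited bandwidth, matching the staircase with steps $(\gamma^k,\lambda^k)$ takes energy exactly $(\log\lambda)/(\gamma-1)$. If the fidelity may exceed this staircase by a factor $1+\eta$, the saving is of order $\eta$ as $\eta\to0$.

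## I. Introduction

Separate source and channel coding has a familiar weakness when the noise level is unknown. The distortion drops abruptly when a layer becomes decodable, and then stays constant until the next layer does. Joint source-channel codes can avoid this leveling off, and they can also save energy. This paper shows that they cannot save energy on a curve that levels off in this way.

We consider a unit-variance Gaussian source and an additive white Gaussian noise channel. If the noise variance $N$ is known and the bandwidth is unlimited, energy $E$ per source symbol gives distortion $\exp(-E/N)$ at best. For unknown $N$, Köken and Tuncel [2] prescribe a fidelity $\mathcal F(Q)$ at every channel quality $Q=1/N$. They ask for the least energy $E_{\min}(\mathcal F)$ that delivers at least this fidelity everywhere. Square-law profiles are treated in [2]–[4], and near-zero bandwidth in [5].

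Baniasadi [1] studied staircase profiles and observed that the purely digital scheme reproduces the staircase exactly. Adding an uncoded layer can lower the energy, but it tilts the flat parts of the curve. This suggests a question. *What is the least energy of a code whose fidelity equals the profile, and for which profiles is the digital scheme the cheapest such code?* The two-sided requirement describes a tiered service, in which a receiver should get the quality of its own tier and no more, whichever decoder it uses.

Our results are as follows.

- At every bandwidth expansion factor, among profiles of finite digital energy, the digital scheme is optimal exactly for those without a ramp (Theorem 1). We obtain the matching energy of every staircase.
- The converse rests on an inequality between mutual information, distortion and their derivatives in $Q$. It holds for every bounded encoder at every blocklength (Theorem 2).
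- With unlimited bandwidth, the saving from a small permitted overshoot is of linear order in the overshoot. This holds for finite staircases with at least two steps, and for infinite ones under a summability condition (Theorem 3).

We do not determine the one-sided quantity $E_{\min}$.

Section II gives the definitions, and Section III reviews earlier work and the results we use. Section IV contains the main results and their proofs. Section V concludes.

## II. Notation and Preliminaries

Logarithms are natural, and $\operatorname{mmse}(A|B)=\mathbb E\|A-\mathbb E[A|B]\|^2$. Fix a bandwidth expansion factor $\kappa\in(0,\infty]$. The setting of [1] is $\kappa=\infty$.

A code is a map $f:\mathbb R^n\to\mathbb R^m$ with $m\le\kappa n$. For $X\sim\mathcal N(0,\mathbf I_n)$ and $U=f(X)$, the receiver of quality $Q=1/N$ observes
$$V_Q=\sqrt Q\,U+W,\qquad W\sim\mathcal N(0,\mathbf I_m).$$
The energy and the distortion curve of the code are
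$$E_f=\tfrac1n\mathbb E\|U\|^2,\qquad D_f(Q)=\tfrac1n\operatorname{mmse}(X|V_Q).$$

A *profile* is a nondecreasing right-continuous function $\mathcal F:(0,\infty)\to[1,\infty)$. Its distortion curve is $d=1/\mathcal F$.

**Definition 1.** The profile $\mathcal F$, or the curve $d$, is *matched with energy $E$* if there are codes $f_j$ with $\limsup_j E_{f_j}\le E$ and $D_{f_j}(Q)\to d(Q)$ at every continuity point of $d$. The infimum of such $E$ is $E_{\rm match}(\mathcal F)$, which is $\infty$ if there is none.

**Definition 2.** An interval $[q_0,q_1]$ with $0<q_0<q_1$ is a *ramp* of $\mathcal F$ if, for some $r>0$,
$$d(q)-d(q')\ge r(q'-q)\qquad\text{whenever }q_0\le q<q'\le q_1. \tag{1}$$
Equivalently, the difference quotients of $\mathcal F$ on the interval are bounded away from zero.

Put $\ell_\kappa(x)=\kappa(x^{1/\kappa}-1)$ and $\ell_\infty(x)=\log x$. The *digital energy* of a profile is
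$$E_{\rm dig}(\mathcal F)=\int_0^\infty \ell_\kappa(\mathcal F(Q))\,\frac{\mathrm dQ}{Q^2}. \tag{2}$$

A *staircase* with $K\le\infty$ steps $(Q_k,a_k)$ equals $a_k$ on the *tread* $[Q_k,Q_{k+1})$. Here $0=Q_0<Q_1<\cdots$ and $1=a_0<a_1<\cdots$. We set $Q_{K+1}=\infty$ if $K$ is finite and require $Q_k\to\infty$ otherwise. With $N_k=1/Q_k$, formula (2) becomes
$$E_{\rm dig}=\sum_{k=1}^K N_k\big(\ell_\kappa(a_k)-\ell_\kappa(a_{k-1})\big). \tag{3}$$
This is the usual energy of successive refinement followed by superposition coding [1], [7].

**Lemma 1.**

(a) Suppose the laws of $(A,B)$ and $(A',B')$ are within total variation distance $\delta$, and every coordinate of $A,A'\in\mathbb R^n$ has fourth moment at most $\mu$. Then $\frac1n|\operatorname{mmse}(A|B)-\operatorname{mmse}(A'|B')|$ is bounded by a function of $(\delta,\mu)$ that vanishes as $\delta\to0$.

(b) The average of two matched pairs $(d,E)$ is matched. So is a limit of matched pairs, where curves converge at the continuity points of the limit.

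(c) The matched pairs do not change if encoders must be bounded, or if they may use private randomness and randomness shared with the receiver.

*Proof.* (a) Clipping a coordinate to $[-T,T]$ changes its root MMSE by at most $\sqrt\mu/T$. The MMSEs of the two clipped coordinates differ by at most $4T^2\delta$. Take $T=\delta^{-1/4}$.

(b) For averages, use the two codes on equally many source symbols and on disjoint channel symbols. For limits, use a diagonal argument. This is possible because, for monotone curves in $[0,1]$, the convergence is that of $L^1(e^{-Q}\mathrm dQ)$.

(c) For boundedness, replace $U$ by $U\mathbf 1\{\|U\|\le T\}$ and apply (a). To remove shared randomness, fix many independent samples of it and use one in each block. By the law of large numbers, the energy and the distortions at rational $Q$ converge to their means. To remove private randomness, repeat the code many times and use one additional source symbol as the seed. ∎

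## III. Previous Work

### A. Bounds for the Staircase Profile

For $\kappa=\infty$ and the geometric staircase $Q_k=\gamma^k$, $a_k=\lambda^k$ ($k\ge1$) with $\gamma,\lambda>1$, the bounds of [1] are
$$\frac{\log(\lambda/4)}{\gamma-1}\le E_{\min}\le\frac{\log\lambda}{\gamma-1}. \tag{4}$$
The lower bound is derived from the broadcast converses of [6], [7], and is vacuous for $\lambda\le4$. Those converses use only upper bounds on the distortions. They therefore cannot establish $E_{\rm dig}$ for any profile on which a hybrid scheme does better.

### B. Related Results

The closest result we know is due to Steinberg [8]. It shows that separation is optimal over a degraded broadcast channel if the sender must be able to reproduce the receivers' reconstructions. Khezeli and Chen [9] prove a separation theorem for another variant of source broadcasting. Here the reconstructions are unconstrained, and only the distortion curve is prescribed.

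The MMSE of the channel input under superposition coding is computed in [10]. The left side of (7) below is the log-Sobolev deficit of the channel output. Its relation to Gaussian mixtures is studied in [11].

### C. Results Used in the Proofs

In (T1)–(T3), the encoder is bounded, $I(Q)=I(X;V_Q)$ and $D=D_f$.

**(T1)** [12] $I'(Q)=\frac12\operatorname{mmse}(U|V_Q)$.

**(T2)** [13] The function $\phi(t)=\exp(\frac2m h(U+\sqrt tW))$ is concave. Hence so is $e^{2I(Q)/m}=Q\phi(1/Q)/(2\pi e)$.

**(T3)** $D$ is continuously differentiable, and $-nD'(Q)=\mathbb E\|\operatorname{Cov}(X,U|V_Q)\|_F^2$. To see this, realize $\sqrt Q\,V_Q$ as $QU$ plus a Brownian motion at time $Q$. The filtering equation [15] gives $\mathrm d\,\mathbb E[X|V_Q]=\operatorname{Cov}(X,U|V_Q)\,\mathrm d\tilde W_Q$ for a Brownian motion $\tilde W$, and Itô's isometry gives the formula. The integrand is continuous in $Q$, and it is uniformly integrable because $U$ is bounded.

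**(T4)** (Stam's inequality; see [14].) A random vector $V\in\mathbb R^m$ with finite second moment and smooth positive density $p$ satisfies $h(V)\ge\frac m2\log(2\pi e\,m/\mathcal J)$, where $\mathcal J=\mathbb E\|\nabla\log p(V)\|^2$.

**(T5)** (Soft covering [16].) Let $(A,Y)$ have information density $\imath$. Draw $H$ independent codewords from $P_A$, and pass a uniformly chosen one through $P_{Y|A}$. For every $z$, the expected total variation distance between $P_Y$ and the output law given the codebook is at most $\Pr(\imath>z)+\frac12\sqrt{e^z/H}$.

By Chebyshev's inequality, this distance vanishes as $t\to\infty$ for $t$ independent copies of a Gaussian pair with $I(A;Y)\le R$, when $H=\lceil\exp(tR+t^{3/4})\rceil$.

## IV. Analysis for Exact Matching

**Theorem 1.** *Let $\kappa\in(0,\infty]$ and let $\mathcal F$ be a profile.*

*(a) If $\mathcal F$ has no ramp, then $E_{\rm match}(\mathcal F)=E_{\rm dig}(\mathcal F)$, whether this is finite or infinite.*

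*(b) If $\mathcal F$ has a ramp and $E_{\rm dig}(\mathcal F)<\infty$, then $E_{\rm match}(\mathcal F)<E_{\rm dig}(\mathcal F)$.*

Part (a) covers every profile whose derivative vanishes almost everywhere, including Cantor-type profiles and all staircases. Summing (3) gives the following.

**Corollary 1.** *Every staircase has matching energy (3). For the geometric staircase with $\gamma,\lambda>1$,*
$$E_{\rm match}=\begin{cases}\dfrac{\log\lambda}{\gamma-1},&\kappa=\infty,\\[2mm] \dfrac{\kappa(\lambda^{1/\kappa}-1)}{\gamma-\lambda^{1/\kappa}},&\dfrac{\log\lambda}{\log\gamma}<\kappa<\infty,\\[2mm] \infty,&\kappa\le\dfrac{\log\lambda}{\log\gamma}.\end{cases}$$

For example, take $\kappa=1$ and $\lambda=\gamma$. Uncoded transmission with unit energy has fidelity $1+Q$, which lies above the staircase. Yet no finite energy matches the staircase.

### A. Lower Bound for $E_{\rm match}(\mathcal F)$

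For a bounded encoder, define
$$\Phi(Q)=\ell_\kappa\big(e^{2I(Q)/n}\big),\qquad \Psi(Q)=\Phi(Q)-Q\Phi'(Q). \tag{5}$$
Since $m\le\kappa n$, the map $x\mapsto\ell_\kappa(x^{m/n})$ is concave and increasing, so $\Phi$ is concave by (T2). The capacity formula gives $0\le\Phi(Q)\le QE_f$. Hence $\Psi$ is nonnegative and nondecreasing. Since $(\Phi/Q)'=-\Psi/Q^2$,
$$\int_0^\infty\Psi(Q)\,\frac{\mathrm dQ}{Q^2}\le E_f. \tag{6}$$

Comparing (6) with (2), a code can gain over digital transmission only where $\Psi<\ell_\kappa(1/D)$. The next theorem bounds this gain by the slope of $D$.

**Theorem 2.** *For every bounded encoder with $m\le\kappa n$ and every $Q>0$,*
$$I(Q)-QI'(Q)\ \ge\ \frac n2\log\frac1{D(Q)+4Q|D'(Q)|} \tag{7}$$
*and*
$$\Psi(Q)\ \ge\ \ell_\kappa\Big(\frac1{D(Q)}\Big)-4\Big(1+\frac{QE_f}{\kappa}\Big)\frac{Q|D'(Q)|}{D(Q)}. \tag{8}$$

*Proof.* Write $V=V_Q$ and $\hat X=g(V)=\mathbb E[X|V]$. Fix $\alpha>0$ and let
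$$M=\hat X+\frac{Z}{2\sqrt\alpha},$$
where $Z\sim\mathcal N(0,\mathbf I_n)$ is independent of $(X,W)$. We bound $I(V;M)=I(\hat X;M)$ from both sides.

*Step 1: an upper bound.* Because $U$ is bounded, $g$ and the density $p$ of $V$ are smooth. Differentiation gives
$$\nabla\log p(V)=-\mathbb E[W|V],\qquad \nabla g(V)=\sqrt Q\operatorname{Cov}(X,U|V).$$
Since $\operatorname{mmse}(W|V)=Q\operatorname{mmse}(U|V)$, (T1) and (T3) yield
$$\mathbb E\|\nabla\log p(V)\|^2=m-2QI',\qquad \mathbb E\|\nabla g(V)\|_F^2=nQ|D'|.$$

The score of $V$ given $M$ is $\nabla\log p(V)+2\sqrt\alpha\,\nabla g(V)^{T}Z$. Its two terms are uncorrelated, so its mean square is $m+y$, where
$$y=4\alpha nQ|D'|-2QI'.$$
Apply (T4) conditionally on $M$, and then Jensen's inequality. This gives $h(V|M)\ge\frac m2\log\frac{2\pi e\,m}{m+y}$. As $h(V)=I+\frac m2\log(2\pi e)$,
$$I(V;M)\le I+\frac m2\log\Big(1+\frac ym\Big). \tag{9}$$

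*Step 2: a pairwise lower bound.* Put $w(x)=\mathbb E\exp(-\frac\alpha2\|x-\hat X\|^2)$. Then
$$I(\hat X;M)\ge-\mathbb E\log w(\hat X). \tag{10}$$
This is the Bhattacharyya bound of [17], [18], and we recall its proof.

Let $\varphi_x$ be the density of $M$ given $\hat X=x$, and set $\bar\varphi=\mathbb E\varphi_{\hat X}$ and $\psi=\mathbb E\sqrt{\varphi_{\hat X}}$. Since $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-\alpha\|x-x'\|^2/2}$, we have $w(x)=\int\sqrt{\varphi_x}\,\psi$. Therefore both
$$\frac{\bar\varphi(M)}{\sqrt{\varphi_{\hat X}(M)}\,\psi(M)}\qquad\text{and}\qquad\frac{\psi(M)}{\sqrt{\varphi_{\hat X}(M)}\,w(\hat X)}$$
have mean one, and their expected logarithms are at most zero. Adding the two inequalities gives (10).

*Step 3: from the estimate to the source.* The function $\log w(x)+\frac\alpha2\|x\|^2$ is the logarithm of a Laplace transform, so it is convex. We have $\mathbb E[X|V]=\hat X$ and $\mathbb E\|X\|^2-\mathbb E\|\hat X\|^2=nD$. Conditional Jensen's inequality therefore gives
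$$-\mathbb E\log w(\hat X)\ge-\mathbb E\log w(X)-\tfrac12\alpha nD.$$
Also, $(\alpha/2\pi)^{n/2}w$ is a probability density, so
$$-\mathbb E\log w(X)\ge h(X)+\tfrac n2\log\tfrac{\alpha}{2\pi}=\tfrac n2(1+\log\alpha).$$
Combining these with (9) and (10),
$$\frac n2(1+\log\alpha-\alpha D)\le I+\frac m2\log\Big(1+\frac ym\Big). \tag{11}$$

*Step 4: the choice of $\alpha$.* The last term of (11) is at most $y/2$. With this bound, $\alpha=1/(D+4Q|D'|)$ gives (7), and $\alpha=1/D$ gives (8) for $\kappa=\infty$.

For finite $\kappa$, the last term of (11) is nondecreasing in $m$ at fixed $y$, so we may replace $m$ by $\kappa n$. Take $\alpha=1/D$ and put $G=e^{2I/(\kappa n)}$. Then
$$D^{-1/\kappa}\le G+\frac G\kappa\Big(\frac{4Q|D'|}{D}-\frac{2QI'}{n}\Big).$$
Since $\Psi=\kappa(G-1)-2GQI'/n$ and $G\le1+QE_f/\kappa$, this implies (8). ∎

*Proof of the lower bound in Theorem 1(a).* Let bounded codes $f_j$ match $\mathcal F$ with energy $E<\infty$. Write $D_j$ and $\Psi_j$ for their functions $D$ and $\Psi$. Fix a continuity point $Q$ of $\mathcal F$ and $0<\epsilon<Q$.

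The interval $[Q-\epsilon,Q]$ is not a ramp, so it contains points $q<q'$ with $d(q)-d(q')\le\frac\epsilon2(q'-q)$. Moving them slightly inward, we obtain continuity points with
$$d(q)-d(q')\le\epsilon(q'-q).$$
By the mean value theorem, there are $\xi_j\in(q,q')$ with $\limsup_j|D_j'(\xi_j)|\le\epsilon$. Apply (8) at $\xi_j$ and use the monotonicity of $\Psi_j$ and $D_j$:
$$\liminf_j\Psi_j(Q)\ge\ell_\kappa(\mathcal F(Q-\epsilon))-4\Big(1+\frac{QE}\kappa\Big)Q\,\mathcal F(Q)\,\epsilon.$$
Letting $\epsilon\to0$ gives $\liminf_j\Psi_j\ge\ell_\kappa(\mathcal F)$ almost everywhere. Fatou's lemma and (6) now give $E\ge E_{\rm dig}(\mathcal F)$. ∎

**Remark 1.** This also constrains the one-sided problem of [1]. Suppose a sequence of codes asymptotically meets or exceeds $\mathcal F$ with energy $E<E_{\rm dig}(\mathcal F)$. Every subsequential limit $\mathcal G\ge\mathcal F$ of their fidelity curves has $E_{\rm match}(\mathcal G)\le E<E_{\rm dig}(\mathcal G)$. So $\mathcal G$ must have a ramp.

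### B. Upper Bound for $E_{\rm match}(\mathcal F)$

We use superposition codes in which the channel codeword of each layer may be correlated with its source codeword. This is a form of hybrid coding [19], and we analyze it with a likelihood encoder [20]. Matching requires the exact MMSE at almost every quality, including what a receiver can extract from layers it cannot decode.

Fix a staircase $\mathcal S$ with $L<\infty$ steps $(Q_l,1/d_l)$, where $d_0=1$, and put $s_l=d_{l-1}-d_l$. Fix integers $m_0\le\kappa n_0$. Let $(S_l,U_l)\in\mathbb R^{n_0}\times\mathbb R^{m_0}$, $1\le l\le L$, be independent centered Gaussian pairs with $\operatorname{Cov}(S_l)=s_l\mathbf I$. Define
$$\Sigma_l=\sum_{i>l}\operatorname{Cov}(U_i),\qquad B_l=\sum_{i>l}\mathbb E[S_iU_i^T],$$
$$R_l=\frac{n_0}2\log\frac{d_{l-1}}{d_l},\qquad \rho_l(Q)=\frac12\log\frac{\det(\mathbf I+Q\Sigma_{l-1})}{\det(\mathbf I+Q\Sigma_l)}.$$

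**Lemma 2.** *If $\rho_l(Q_l)=R_l$ for $1\le l\le L$, then the curve*
$$d_l-\frac1{n_0}\operatorname{tr}\big(B_l(N\mathbf I+\Sigma_l)^{-1}B_l^T\big),\qquad Q_l<Q<Q_{l+1},\quad 0\le l\le L, \tag{12}$$
*is matched with energy $\operatorname{tr}(\Sigma_0)/n_0$.*

*Proof.* Let $n=tn_0$ and $m=tm_0$, with $t\to\infty$. Codebook $l$ consists of $\lceil\exp(tR_l+t^{3/4})\rceil$ independent pairs $(S_l(j),U_l(j))$, each made of $t$ independent copies of $(S_l,U_l)$. The codebooks are shared randomness, which Lemma 1(c) permits. Let $J_1,\dots,J_L$ be independent uniform indices.

*A covering property.* Let $A_i$ be a linear image of $(S_i,U_i)$, and let $Z$ be independent nondegenerate Gaussian noise. Suppose that
$$I\Big(A_i;\ \sum_{k\ge i}A_k+Z\Big)\le R_i\qquad\text{for all }i>l. \tag{13}$$
Then the law of $\sum_{i>l}A_i(J_i)+Z^t$ given the codebooks approaches its unconditional Gaussian law in expected total variation. Indeed, (T5) lets us replace $A_L(J_L)+Z^t$ by a Gaussian vector independent of the codebooks. That vector serves as the noise for layer $L-1$, and so on. Adding an independent vector does not increase total variation, so the errors add.

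*Encoding.* Let $\tilde X=\sum_iS_i(J_i)+\sqrt{d_L}\,Z_0$, with $Z_0$ standard Gaussian. Condition (13) holds with equality for $A_i=S_i$ and noise variance $d_L$. So $\tilde X$ is close in total variation to a standard Gaussian vector independent of the codebooks.

The encoder draws the indices from their conditional law given the codebooks and $\tilde X=X$. It sends $U=\sum_iU_i(J_i)$. By Lemma 1(a), we may compute distortions with source $\tilde X$ and uniform indices.

We have $\|U\|^2/n\to\operatorname{tr}(\Sigma_0)/n_0$ in probability. The encoder sends zero if this limit is exceeded by more than a slowly vanishing margin. This enforces the energy bound and, by Lemma 1(a), leaves the limiting curve unchanged.

*Decodable layers.* Let $Q_l<Q<Q_{l+1}$. The quantity $\rho_i(Q)$ is the mutual information carried by $U_i$ in Gaussian noise of covariance $N\mathbf I+\Sigma_i$. It is strictly increasing in $Q$, since $R_i>0$ forces $\operatorname{Cov}(U_i)\ne0$. Thus $\rho_i(Q)>R_i$ for $i\le l$.

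Averaged over the codebooks, the interference from later layers is Gaussian. So successive decoding recovers $J_1,\dots,J_l$ with vanishing error probability. By Lemma 1(a), we may reveal these indices to the receiver. The distortion is then $d_L$ plus the normalized MMSE of $T=\sum_{i>l}S_i(J_i)$, given the codebooks and
$$V'=\sqrt Q\sum_{i>l}U_i(J_i)+W.$$

*Undecodable layers.* For $i>l$ we have $\rho_i(Q)<R_i$. By continuity, (13) holds for $A_i=(\delta S_i,\sqrt Q\,U_i)$ with standard Gaussian noise, for some $\delta>0$. So, with $Z_1$ an independent standard Gaussian vector, $(\delta T+Z_1,V')$ is close in total variation to a Gaussian pair independent of the codebooks.

Given the codebooks,
$$\operatorname{mmse}(\delta T+Z_1|V')=\delta^2\operatorname{mmse}(T|V')+n.$$
By Lemma 1(a), the normalized MMSE of $T$ therefore tends to its value for jointly Gaussian $(T,V')$. Adding $d_L$ gives (12). ∎

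We next specialize the covariances. Let $b_0,\dots,b_L$ be real numbers with $b_L=0$, and put $c_l=b_{l-1}-b_l$ and $\nu=\min(\kappa,1)$. Working down from $l=L$, define
$$P_l=\sum_{i>l}p_i,\qquad p_l=\begin{cases}(N_l+P_l)\big[(d_{l-1}/d_l)^{1/\kappa}-1\big],&\kappa<\infty,\\ c_l^2/s_l,&\kappa=\infty.\end{cases} \tag{14}$$

**Lemma 3.** *Consider the curve*
$$d_l-\frac{\nu\,b_l^2}{N+P_l},\qquad Q_l<Q<Q_{l+1},\quad 0\le l\le L. \tag{15}$$

*(a) If $\kappa<\infty$ and $c_l^2<s_lp_l$ for all $l$, it is matched with energy $E_{\rm dig}(\mathcal S)$.*

*(b) If $\kappa=\infty$ and $Q_lp_l\le s_l$ for all $l$, it is matched with energy $E_{\rm dig}(\mathcal S)+P_0\sum_lQ_lp_l$.*

*Proof.* (a) First let $\kappa=m_0/n_0$. Take $\operatorname{Cov}(U_l)=p_l\mathbf I$, and let $\mathbb E[S_lU_l^T]$ have $c_l$ on its main diagonal and zeros elsewhere. This is a valid joint covariance because $c_l^2<s_lp_l$. Then (14) says that $\rho_l(Q_l)=R_l$, and (12) becomes (15).

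With $x_l=d_l^{-1/\kappa}$, (14) reads
$$x_{l-1}P_{l-1}-x_lP_l=N_l(x_l-x_{l-1}).$$
Summing over $l$ shows that the energy $\kappa P_0$ equals $E_{\rm dig}(\mathcal S)$. For irrational $\kappa$, approximate from below and use Lemma 1(b).

(b) Take $n_0=1$ and $U_l=(c_lS_l/s_l,\ U_l')$, where $U_l'\in\mathbb R^{m'}$ is white and independent of $S_l$. The first coordinate contributes
$$\theta_l=\log\frac{N_l+P_{l-1}}{N_l+P_l}$$
to $2\rho_l(Q_l)$. We have
$$\frac{p_l}{N_l+P_0}\le\theta_l\le Q_lp_l\le s_l\le2R_l.$$
Choose the variances of the $U_l'$ to supply the remaining $2R_l-\theta_l$. By the computation in (a), their total energy tends to $\sum_lN_l(2R_l-\theta_l)$ as $m'\to\infty$. The curve is (15) for every $m'$, and the limiting energy is
$$E_{\rm dig}(\mathcal S)+\sum_l(p_l-N_l\theta_l)\le E_{\rm dig}(\mathcal S)+P_0\sum_lQ_lp_l.\qquad∎$$

*Proof of the upper bound in Theorem 1(a).* Take increasing finite grids whose union is dense in $(0,\infty)$. On each grid put $d_l=d(Q_l)$, and delete the points at which the level does not drop. The resulting staircases satisfy $\mathcal S\le\mathcal F$ and converge to $\mathcal F$.

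Lemma 3 with all $b_l=0$ matches $\mathcal S$ with energy $E_{\rm dig}(\mathcal S)\le E_{\rm dig}(\mathcal F)$. By Lemma 1(b), $E_{\rm match}(\mathcal F)\le E_{\rm dig}(\mathcal F)$ for every profile. ∎

*Proof of Theorem 1(b).* We combine two codes. The first is better than required on the ramp, at little or no extra cost. The second is worse by the same amount, and is cheaper.

Let $[q_0,q_1]$ satisfy (1), and define the tent function
$$\tau(Q)=\max\{0,\min(Q-q_0,\ q_1-Q)\}.$$
Then $|\tau(q)-\tau(q')|\le|d(q)-d(q')|/r$ for all $q,q'$.

Use the staircases $\mathcal S$ above, with grids containing $q_0$ and $q_1$. Set $b_l=\epsilon\tau(Q_l)$, where $0<\epsilon<1$. Then $b_0=b_L=0$ and $|c_l|\le\epsilon s_l/r$. Call $l$ *active* if $Q_l\in(q_0,q_1]$. For inactive $l$ we have $b_{l-1}=b_l=0$. Below, $C$ denotes positive constants that depend on neither the grid nor $\epsilon$.

*The first code.* Suppose $\kappa<\infty$. For active $l$,
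$$\frac1{q_1}\le N_l+P_l\le\frac1{q_0}+\frac{E_{\rm dig}(\mathcal F)}{\kappa},\qquad d(q_1)\le d_l\le1,$$
so (14) gives $s_l/C\le p_l\le Cs_l$. If instead $\kappa=\infty$, then $p_l\le\epsilon^2s_l/r^2$ for active $l$ and $p_l=0$ otherwise, so $P_0\le\epsilon^2/r^2$.

In both cases, Lemma 3 applies for all small $\epsilon$, uniformly in the grid. It matches (15) with energy at most
$$E_{\rm dig}(\mathcal F)+C\epsilon^4. \tag{16}$$
In both cases we also have $P_0\le C$, and $p_l\le Cs_l$ for active $l$.

*The second code.* Put $\beta_0=0$ and $\beta_l=\nu b_l^2/(N_l+P_l)$. We claim that
$$|\beta_l-\beta_{l-1}|\le C\epsilon^2s_l.$$
If $b_{l-1}$ and $b_l$ are both nonzero, both grid points lie on the ramp. Then each of $\tau(Q_l)$, $N_l$ and $P_l$ differs from its predecessor by at most $Cs_l$, and the denominators are at least $1/q_1$. If one of $b_{l-1},b_l$ is zero, the other is at most $\epsilon s_l/r$. The claim follows in either case.

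For small $\epsilon$, the levels $d_l+\beta_l$ therefore decrease strictly from $1$. They define a staircase, which we match digitally. The function $x\mapsto\ell_\kappa(1/x)$ has derivative at most $-1$ on $(0,1]$. So, on all sufficiently fine grids, the energy is at most
$$E_{\rm dig}(\mathcal F)-\sum_{l\ge1}\beta_l(N_l-N_{l+1})\le E_{\rm dig}(\mathcal F)-\epsilon^2/C. \tag{17}$$
The last step uses $\beta_l\ge\epsilon^2\tau(Q_l)^2/C$ and $\int\tau^2Q^{-2}\mathrm dQ>0$.

*The average.* On tread $l$, the average of the two curves is
$$d_l+\frac{\nu b_l^2}2\Big(\frac1{N_l+P_l}-\frac1{N+P_l}\Big).$$
The second term vanishes off the ramp. On the ramp, its absolute value is at most $C(Q_{l+1}-Q_l)$. So the average converges to $d$ as the grid is refined. By Lemma 1(b), (16) and (17),
$$E_{\rm match}(\mathcal F)\le E_{\rm dig}(\mathcal F)-\epsilon^2/C+C\epsilon^4.$$
This is below $E_{\rm dig}(\mathcal F)$ for small $\epsilon$. ∎

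### C. Staircases with a Permitted Overshoot

We now show that the staircase formula is stable when matching is only approximate. For $\eta>0$, define
$$E_\eta(\mathcal F)=\inf\{E_{\rm match}(\mathcal G):\ \mathcal G\text{ a profile},\ \mathcal F\le\mathcal G\le(1+\eta)\mathcal F\}.$$

**Theorem 3.** *Let $\kappa=\infty$, and let $\mathcal F$ be a staircase with $2\le K\le\infty$ steps, $E_{\rm dig}(\mathcal F)<\infty$ and $\sum_{k\ge1}N_k<\infty$. Then*
$$E_\eta(\mathcal F)\ge E_{\rm dig}(\mathcal F)-4\log(1+\eta)\sum_{k=1}^KN_k\qquad\text{for all }\eta>0, \tag{18}$$
$$E_\eta(\mathcal F)\le E_{\rm dig}(\mathcal F)-\eta\sum_{k=2}^KN_k+o(\eta)\qquad\text{as }\eta\to0. \tag{19}$$

*Proof.* For (18), let bounded codes match an admissible $\mathcal G$, and put $y_j=-\log D_j$. By (8), $\Psi_j\ge y_j-4Qy_j'$. Take continuity points $q<q'$ of $\mathcal G$ inside tread $k\ge1$. Then
$$\int_q^{q'}\Psi_j\,\frac{\mathrm dQ}{Q^2}\ge\Big(\frac1q-\frac1{q'}\Big)y_j(q)-4N_k\big(y_j(q')-y_j(q)\big).$$
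The limit of the right side is at least $(1/q-1/q')\log a_k-4N_k\log(1+\eta)$. Sum over finitely many treads and use (6) together with $\Psi_j\ge0$. Then let the intervals fill the treads, and let the number of treads tend to $K$. This proves (18).

For (19), write $d_l=1/a_l$, and fix a finite $K'\le K$ and $\zeta\in(0,1)$. For $1\le l<K'$, put
$$b_l^2=\frac{\zeta\eta\,d_l}{Q_{l+1}-Q_l},\qquad \tilde d_l=d_l+Q_lb_l^2-\eta^{3/2}.$$
For all other $l$, put $b_l=0$ and $\tilde d_l=d_l$.

For small $\eta$, Lemma 3(b) applies to the levels $\tilde d_l$, with $P_0=O(\eta)$. If $K=\infty$, apply it to the first $L>K'$ steps and let $L\to\infty$. The numbers $P_l$ do not depend on $L$.

On tread $l$ with $1\le l<K'$, the resulting curve is
$$d_l-(Q-Q_l)b_l^2-\eta^{3/2}+O(\eta^2).$$
This lies in $[d_l/(1+\eta),\,d_l]$ for small $\eta$. On every other tread the curve equals $d_l$. The energy is
$$E_{\rm dig}(\mathcal F)-\sum_{l=1}^{K'-1}(N_l-N_{l+1})\log\frac{\tilde d_l}{d_l}+O(\eta^2)=E_{\rm dig}(\mathcal F)-\zeta\eta\sum_{k=2}^{K'}N_k+o(\eta).$$
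Since $\zeta<1$ and $K'$ were arbitrary, (19) follows. ∎

**Remark 2.** For the geometric staircase, Theorem 3 reads
$$\frac{\log\big(\lambda/(1+\eta)^4\big)}{\gamma-1}\le E_\eta\le\frac{\log\lambda-\eta/\gamma+o(\eta)}{\gamma-1}.$$
The lower bound has the form of (4), with $(1+\eta)^4$ in place of $4$. It is stronger than (4) for codes that overshoot by a factor less than $\sqrt2$, and it becomes exact as $\eta\to0$.

## V. Conclusions and Future Work

We studied the energy needed to reproduce a fidelity profile exactly, for a Gaussian source on a Gaussian channel with any bandwidth expansion factor. Among profiles of finite digital energy, separate coding is optimal precisely for those without a ramp. This gives a closed formula for every staircase. It also shows that any saving over digital transmission in the one-sided staircase problem requires a limiting fidelity curve with a ramp.

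Three questions remain open here. The first is the value of $E_{\rm match}$ for general profiles with ramps. The second is the best constant in place of $4$ in (7), and the exact first-order coefficient in Theorem 3. The third is which non-Gaussian sources obey the same characterization.
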